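# A Sharp Worst-Case Rate for the Hybrid Gradient Method on Ill-Conditioned Strictly Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The hybrid gradient method (HGM) minimizes a strictly convex quadratic by a gradient step, chosen through a merit function with weight $\theta$, followed by a residual smoothing with the penultimate iterate. In experiments it competes with the conjugate gradient method. We show that in the worst case it is not accelerated. Let $\kappa$ be the condition number and $\lambda_n$ the smallest eigenvalue of the Hessian. Fix $\tau=(1-\theta)/(2\theta\lambda_n)$ in $(0,1]$, which is the assumption of the original convergence theorem with $\theta<1$. We prove that, in exact arithmetic and as $\kappa\to\infty$, the worst-case asymptotic convergence factor of HGM is $1-4/\kappa+O(\kappa^{-3/2})$. To leading order, HGM is therefore exactly twice as fast as steepest descent in the worst case. For large $\kappa$ and relative tolerances $\epsilon\le\kappa^{-2}$, its worst-case number of iterations is $\Theta(\kappa\log(1/\epsilon))$. The lower bound holds in dimension five with the standard initialization.

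**KEYWORDS**
Gradient methods, hybrid methods, convex quadratic optimization, worst-case convergence rate.

## 1. Introduction

This work determines the worst-case speed of the hybrid gradient method of Oviedo, Dalmau and Herrera [1] on the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-x^\top b, \tag{1}$$

where $A$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and $\kappa=\lambda_1/\lambda_n$.

The steepest descent and minimal gradient methods have worst-case convergence factor $(\kappa-1)/(\kappa+1)\approx1-2/\kappa$. The conjugate gradient method (CG) [2] needs only $O(\sqrt\kappa\log(1/\epsilon))$ iterations, and at most $n$. One way to pass from the first kind of method to the second is to add a line search through the penultimate iterate, as in the method of parallel tangents [3] and the hybrid procedures of Brezinski and Redivo Zaglia [4]. If both searches minimize $\|\nabla f\|$, the result is the delayed weighted gradient method (DWGM) [5]. Andreani and Raydan [6] proved that DWGM terminates finitely and minimizes the gradient norm over the explored subspace. Analogous results hold when both searches minimize the same combination of $f$ and $\|\nabla f\|^2$ [7].

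HGM uses two different merit functions: $(1-\theta)f+\theta\|\nabla f\|^2$ in the first search and $\|\nabla f\|$ in the second. For $\theta<1$ the theory of [6, 7] does not apply. Put

$$\nu=\frac{1-\theta}{2\theta},\qquad \tau=\frac{\nu}{\lambda_n}.$$

For $0<\tau\le1$, the convergence factor given in [1] is about $1-2\tau/\kappa^2$. The experiments in [1] are far better than this bound, and HGM often stops before CG. The authors left open whether a theoretical property supports this behavior.

In this paper, we show that no guarantee comparable to that of CG is possible, and we identify the rate that does hold. For fixed $\tau\in(0,1]$ and $\kappa\to\infty$, the worst-case asymptotic factor is

$$1-\frac4\kappa+O(\kappa^{-3/2}).$$

The upper bound is non-asymptotic and has absolute constants. The lower bound is given by a $5\times5$ problem on which HGM keeps this rate forever, after an initial reduction of order $\kappa^{-7/4}$. On the same problem, CG and DWGM stop within five steps. All results concern exact arithmetic.

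The closest earlier results are those of Crowder and Wolfe [8] and Powell [9], who showed that CG can be only linearly convergent when its first direction is nonstandard. The slow motion in our example is modeled on the rotating sequence of [8]. For nonquadratic functions, limitations of CG-type methods are proved in [10, 11]. In particular, Kuruzov, Dorofeev and Gasnikov [11] use a nonquadratic perturbation to steer the iterates onto a slow orbit of a quadratic. Here the function is quadratic and the start is standard, so the algorithm itself must produce the bad direction. A sharp worst-case rate for the Barzilai–Borwein method is given in [12].

Section 2 recalls HGM and derives some identities. Sections 3 and 4 prove the upper and lower bounds, Section 5 combines them, and Section 6 contains the conclusions.

## 2. The hybrid gradient method

Write $g_k=\nabla f(x_k)$. The step-size below is that of [1, eq. (12)], written as a single quotient.

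---
**Algorithm 1** Hybrid Gradient Method (HGM)

**Require:** $A$, $b$, $x_0$, $\theta\in(0,1]$, $x_{-1}=x_0$, $g_{-1}=g_0=Ax_0-b$, $k=0$.

**while** $g_k\ne0$ **do**

1. $\alpha_k=g_k^\top(A+\nu I)g_k\,/\,g_k^\top A(A+\nu I)g_k$
2. $\dot x_k=x_k-\alpha_kg_k$ and $r_k=g_k-\alpha_kAg_k$
3. $\omega_k=g_{k-1}^\top(g_{k-1}-r_k)/\|g_{k-1}-r_k\|^2$
4. $x_{k+1}=x_{k-1}+\omega_k(\dot x_k-x_{k-1})$ and $g_{k+1}=g_{k-1}+\omega_k(r_k-g_{k-1})$
5. $k=k+1$

**end while**

---

Dividing $A$, $b$ and $\nu$ by $\lambda_n$ does not change the iterates. We therefore assume from now on that

$$\lambda_n=1,\qquad \lambda_1=\kappa,\qquad 0<\nu=\tau\le1 .$$

Then $1/\kappa\le\alpha_k\le1$. We put $H=A+\tau I$, $W=1+\tau$, $h=\kappa^{-1/2}$, and

$$\rho_k=\|g_k\|^2,\quad u_k=\rho_k-\rho_{k+1},\quad V_k=g_k^\top Ag_k,\quad \delta_k=1-\|r_k\|^2/\rho_k,$$

$$s_k=g_{k-1}^\top g_k,\quad E_k=g_{k-1}^\top Hg_k,\quad m_k=g_{k-1}^\top r_k,$$

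$$t_k=1+\tau\alpha_k,\quad \beta_k=\omega_k-1,\quad d_k=r_k-g_{k-1}.$$

**Lemma 2.1.** *The quantities generated by Algorithm 1 satisfy*

$$\|r_k\|^2=t_kg_k^\top r_k=t_k(\rho_k-\alpha_kV_k), \tag{2}$$

$$E_1=\tau\rho_1,\qquad E_{k+1}=-\beta_kE_k,\qquad \rho_{k+1}=t_ks_{k+1}-\alpha_kE_{k+1}, \tag{3}$$

$$m_k=t_ks_k-\alpha_kE_k=\frac{t_k\rho_k+(\alpha_{k-1}-\alpha_k)E_k}{t_{k-1}}\qquad(k\ge1), \tag{4}$$

$$m_k-\|r_k\|^2=\beta_k\|d_k\|^2,\qquad m_k-\rho_{k+1}=\beta_k(\rho_{k-1}-m_k), \tag{5}$$

$$u_{k-1}+u_k=\omega_k^2\|d_k\|^2,\qquad u_k-\delta_k\rho_k=\beta_k^2\|d_k\|^2. \tag{6}$$

*Proof.* We have $r_k=t_kg_k-\alpha_kHg_k$ and $r_k^\top Hg_k=0$. This gives (2) and the first form of $m_k$. Since $g_{k+1}=\omega_kr_k-\beta_kg_{k-1}$, it also gives $E_{k+1}=-\beta_kE_k$.

The vector $g_{k+1}=g_{k-1}+\omega_kd_k=r_k+\beta_kd_k$ is orthogonal to $d_k$. Hence $\rho_{k+1}=g_{k+1}^\top r_k=g_{k+1}^\top g_{k-1}$, which yields the last identity in (3), and then (4) and (5). Pythagoras' theorem gives (6).

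For $k=0$, the vector $d_0$ is parallel to $Ag_0$. Thus $g_1$ is the result of a minimal gradient step, $g_0^\top Ag_1=0$ and $s_1=\rho_1$. So $E_1=\tau\rho_1$. □

## 3. An upper bound for the convergence factor

In this section $C$ denotes absolute constants, and $\kappa$ exceeds an absolute constant. We write $\ell_k=\log(\rho_k/\rho_{k+1})$. The proof treats separately the stretches where $E_k$ is negligible and those at whose end it is not. We start with the progress made by the gradient steps.

**Lemma 3.1.** *If $g_k\neq0$, then*

$$\delta_k\ge\max\{1/\kappa,\ \alpha_k^2\},\qquad \delta_k\ge\frac2\kappa\Big(1-\frac C\kappa\Big). \tag{7}$$

*If moreover $g_{k+1}\ne0$ and $E_{k+1}\le\kappa^{-2}\rho_{k+1}$, then*

$$\delta_k\delta_{k+1}\ge\frac{16}{\kappa^2}\Big(1-\frac C\kappa\Big)\frac{e^{-\ell_k/2}}{t_k}. \tag{8}$$

*Proof.* Let $X_k=V_k/\rho_k-1\ge0$, and omit the index. By (2),

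$$\delta=\alpha\big(t(1+X)-\tau\big)\ge\alpha\big[(1-\tau)(X+1)+\tau(X+\alpha)\big]\ge\alpha(X+\alpha). \tag{9}$$

Since $A-I$ is positive semidefinite and commutes with $H$,

$$\frac1\alpha-1=\frac{g^\top(A-I)Hg}{g^\top Hg}\le\frac{(\kappa+\tau)X}{X+W}\le\kappa X. \tag{10}$$

Hence $\delta\ge(1-\alpha)/\kappa+\alpha^2$, which proves the first inequality in (7).

Put $Y=X/W+1/(\kappa+W)$. Then (10) gives $\alpha\ge(X+W)/((\kappa+W)WY)$. Because $0\le WY-X\le2/\kappa$, we have

$$X+W\ge(1-C/\kappa)W(1+Y),\qquad X+1\ge(1-C/\kappa)(WY+1).$$

We also have $X+\alpha\ge(1-C/\kappa)WY$. This is clear for $X\ge1/2$. For $X<1/2$, it follows from (10), which gives $\alpha\ge2/(\kappa+2)\ge WY-X$. Substituting in (9), we obtain

$$\kappa\delta\ge\Big(1-\frac C\kappa\Big)\frac{(1+Y)(WY+1-\tau)}{Y}\ge\Big(1-\frac C\kappa\Big)\max\{2,\ 4Y^{\tau/2}\}. \tag{11}$$

The last step uses $1+Y\ge2Y^{1/2}$ and $WY+1-\tau\ge2Y^{W/2}$. This completes (7).

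Finally, (3) and the hypothesis on $E_{k+1}$ give

$$-g_k^\top(A-I)g_{k+1}=\frac{W\rho_{k+1}-(1-\alpha_k)E_{k+1}}{t_k}\ge\frac{W(1-\kappa^{-2})\rho_{k+1}}{t_k}.$$

By the Cauchy–Schwarz inequality for $A-I$,

$$X_kX_{k+1}/W^2\ge(1-\kappa^{-2})^2e^{-\ell_k}t_k^{-2}.$$

The right side is at most one, so (8) follows from (11), $Y\ge X/W$ and $\tau\le1$. □

In particular $\|g_{k+1}\|\le\|r_k\|<\|g_k\|$, so the algorithm is well defined. We will also use

$$\log t_k\le\alpha_k\le\sqrt{\delta_k}\le\min\{\sqrt{\ell_k},\ \sqrt\kappa\,\delta_k\}. \tag{12}$$

The next lemma bounds the factor by which $|E_k|$ changes in one step.

**Lemma 3.2.** *Let $\chi_k=1$ if $\beta_k\ge0$ and $\chi_k=1/2$ if $\beta_k<0$. For $k\ge1$,*

$$4|\beta_k|\,\delta_k\rho_k\,u_{k-1}\le\chi_k\,u_k(u_{k-1}+u_k).$$

*Proof.* Put $\beta=\beta_k$ and $q=u_{k-1}/u_k$. By (6),

$$(1+\beta)^2\delta_k\rho_k/u_k=1+2\beta-\beta^2q.$$

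Thus $\beta>-1/2$, and we must prove $4|\beta|q(1+2\beta-\beta^2q)\le\chi_k(1+q)(1+\beta)^2$.

If $\beta=y^2\ge0$, the claim is

$$4\beta^3q^2+(1-2\beta-7\beta^2)q+(1+\beta)^2\ge0 .$$

Apply the arithmetic–geometric mean inequality to the first and last terms. The left side is then at least

$$q(4y^5-7y^4+4y^3-2y^2+1)=q(y-1)^2(4y^3+y^2+2y+1)\ge0.$$

If $\beta=-y$ with $0<y<1/2$, the claim is

$$8y^3q^2+(1-10y+17y^2)q+(1-y)^2\ge0 .$$

The middle coefficient is negative only if $y>0.127$. Its modulus is then at most $(10-2\sqrt{17})y<1.755\,y$. On $[0.127,1/2]$ we have $32y(1-y)^2>3.09>1.755^2$, so the discriminant is negative. □

**Lemma 3.3.** *If $j\ge2$ and $|E_j|>\kappa^{-2}\rho_j$, then $\rho_j\le C\rho_0\exp\big(-8(1-Ch)j/\kappa\big)$.*

*Proof.* Put $N=j-1$ and $\mathcal L=\log(\rho_0/\rho_j)=\sum_{k=0}^N\ell_k$. We may assume $\mathcal L\le8N/\kappa$. By (3), none of $E_1,\dots,E_j$ vanishes, and

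$$\prod_{k=1}^N|\beta_k|=\frac{|E_j|}{\tau\rho_1}\ge\kappa^{-2}e^{-\mathcal L}.$$

Moreover $u_N\le\rho_0\le\kappa u_0$ and $(u_{k-1}+u_k)/\rho_k\le e^{\ell_{k-1}}(\ell_{k-1}+\ell_k)$. Multiplying the inequalities of Lemma 3.2 and using the arithmetic–geometric mean inequality, we get

$$4^N\kappa^{-2}e^{-\mathcal L}\prod_{k=1}^N\frac{\delta_k}{\chi_k}\le\frac{u_N}{u_0}\prod_{k=1}^N\frac{u_{k-1}+u_k}{\rho_k}\le\kappa e^{\mathcal L}\Big(\frac{2\mathcal L}N\Big)^N. \tag{13}$$

To bound the product on the left, scan $k=1,\dots,N-1$ in order. Pair $k$ with $k+1$ whenever $k$ is still unpaired and $E_{k+1}<0$. If an index $k<N$ remains unpaired, then $E_{k+1}>0$, and there are two cases.

- If $E_k>0$, then $\beta_k<0$.
- If $E_k<0$, then $k\geq2$ and $k-1$ was paired with $k-2$. Hence $E_{k-1}<0$ and $\beta_{k-1}<0$.

The index found is unpaired in the first case and paired in the second, so different $k$ give different indices. The number of unpaired indices is therefore at most one more than the number of negative $\beta_k$.

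Apply (8) to the pairs and (7) to the unpaired indices. By (12), $\sum_{k=1}^N\log t_k\le\sqrt{N\mathcal L}\le\sqrt8\,hN$. Hence

$$\prod_{k=1}^N\frac{\delta_k}{\chi_k}\ge\frac12\Big(\frac4\kappa\Big)^Ne^{-ChN}.$$

Substituting in (13), we arrive at

$$\mathcal L\ge\frac{8N}\kappa\exp\Big(-Ch-\frac{\log(2\kappa^3)}N\Big)\ge\frac{8N}\kappa(1-Ch)-C. \qquad\square$$

**Lemma 3.4.** *There is an absolute constant $C_1$ such that $z=1+8(1-C_1h)/\kappa$ has the following property. If $1\le j<N$, $g_N\ne0$ and $|E_k|\le\kappa^{-2}\rho_k$ for $j<k\le N$, then $z^{N-j}\rho_N\le C\rho_j$.*

*Proof.* Put $L_k=\log t_k\in[0,1]$. Since $\omega_k^2\ge4\beta_k$, identities (4)–(6) give, for $j<k\le N$,

$$\rho_{k-1}-\rho_{k+1}\ge4(m_k-\|r_k\|^2)\ge4\rho_k\big(\delta_k+L_k-L_{k-1}-\kappa^{-2}\big). \tag{14}$$

Let $U=\sum z^{k-j}\rho_k$ and $T=\sum z^{k-j}\delta_k\rho_k$, with sums over $j<k\le N$. Multiply (14) by $z^{k-j}$ and add. The left side is at most

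$$(z-z^{-1})U+3\rho_j-z^{N-j}\rho_N .$$

Summation by parts, $\rho_{k+1}\le\rho_k$ and (12) give

$$\sum z^{k-j}\rho_k(L_k-L_{k-1})\ge-2\rho_j-(z-1)\sum z^{k-j}L_k\rho_k\ge-2\rho_j-8hT.$$

Therefore

$$z^{N-j}\rho_N\le11\rho_j+\big(2(z-1)+4\kappa^{-2}\big)U-4(1-8h)T. \tag{15}$$

For $j<k<N$, inequality (8) and $t_k^{-1/2}\ge1-\sqrt\kappa\,\delta_k$ imply

$$(1+8h)(\delta_k+\delta_{k+1})\ge\frac8\kappa\Big(1-\frac C\kappa\Big)\frac{\rho_{k+1}}{\rho_k}.$$

Multiplying by $\rho_{k+1}$ and using $\rho_{k+1}^2/\rho_k\ge2\rho_{k+1}-\rho_k$, we obtain

$$\delta_k\rho_k+\delta_{k+1}\rho_{k+1}\ge\frac8\kappa(1-Ch)(2\rho_{k+1}-\rho_k).$$

Adding with weights $z^{k-j}$ gives

$$2T\ge\frac8\kappa(1-Ch)\big[(2/z-1)U-2\rho_j\big].$$

Thus $T\ge(4/\kappa)(1-Ch)U-C\rho_j$, with $C$ independent of $C_1$. Insert this in (15). For $C_1$ large enough, the coefficient of $U$ is nonpositive. □

**Theorem 3.5.** *There are absolute constants $C$ and $\kappa_0$ such that, if $0<\tau\le1$ and $\kappa\ge\kappa_0$, every sequence generated by Algorithm 1 satisfies*

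$$\|g_k\|\le C\Big(1-\frac4\kappa+\frac C{\kappa^{3/2}}\Big)^k\|g_0\|\qquad\text{for all }k .$$

*Proof.* Let $N\ge1$ with $g_N\ne0$. Let $j$ be the largest index in $[2,N]$ with $|E_j|>\kappa^{-2}\rho_j$, or $j=1$ if there is none. If $j\ge2$, apply Lemma 3.3 up to $j$. If $j<N$, apply Lemma 3.4 from $j$ to $N$. Then take square roots. □

## 4. A slowly convergent sequence

We now fix $\tau\in(0,1]$ and take $h$ small. Consider

$$A=\operatorname{diag}(B,\kappa)\in\mathbb R^{5\times5},\qquad B=I+hD,$$

where $D$ is a bounded symmetric $4\times4$ matrix with smallest eigenvalue zero. Write $g_k=(v_k,y_k)$ with $v_k\in\mathbb R^4$.

In the slow regime, $v_k$ turns by an angle of order $h$ per step while $y_k$ alternates in sign. This regime is repelling. We will show that the first iterations bring the sequence close to it, and then choose the data so that the sequence never leaves.

### 4.1. The slow regime

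Let $\varphi_k$ be the angle between $v_k$ and $v_{k+1}$ in the inner product defined by $B+\tau I$. Put

$$\xi_k=\frac{(\kappa+\tau)y_k^2}{v_k^\top(B+\tau I)v_k},\qquad \sigma_k=\log\xi_k,\qquad K_k=\kappa\sin^2\varphi_k,\qquad \mu_k=\frac{v_k^\top Bv_k}{\|v_k\|^2},$$

$$a_k=\kappa\alpha_k,\qquad P_k=\frac{h^2m_{k+1}}{\rho_k-m_{k+1}},\qquad \Gamma_k=\kappa\Big(1-\frac{\|r_k\|^2}{m_k}\Big),\qquad S(\sigma)=2+2\cosh\sigma .$$

We call the index $k$ *$M$-regular* if

$$E_{k+1}=0,\qquad \rho_{k+1}=t_ks_{k+1},\qquad \varphi_k<\pi/2,\qquad |\sigma_k|\le M,\qquad 1/M\le K_k\le M.$$

These conditions involve only $g_k$ and $g_{k+1}$. The constants in $O(\cdot)$ may depend on $\tau$, $M$ and the bound for $D$, but not on $k$.

Note that $\mu_k=1+O(h)$. When $\sigma_k$ is bounded, the definitions give

$$a_k=(1+\xi_k^{-1})(1-h^2\xi_k^{-1})+O(h^3),\qquad \frac{V_k}{\rho_k}+\tau=(\mu_k+\tau)(1+\xi_k)(1-h^2W\xi_k)+O(h^3). \tag{16}$$

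**Lemma 4.1.** *Let $k$ be $M$-regular and put $S=S(\sigma_k)$. For small $h$,*

$$\sigma_{k+1}=-\sigma_k-h^2K_k+O(h^4),\qquad 1/P_k=K_k+S+O(h), \tag{17}$$

$$\Gamma_{k+1}=\mu_{k+1}S(\sigma_{k+1})+h^2\big(R(\sigma_{k+1})-\tau\xi_{k+1}K_k\big)+O(h^3), \tag{18}$$

$$\beta_{k+1}=S/K_k+O(h),\qquad K_{k+1}=S^2/K_k+O(h), \tag{19}$$

$$\rho_k/\rho_{k+1}=(1+h^2/P_k)\,t_{k+1}/t_k, \tag{20}$$

*where $R$ is a smooth even function. Moreover, $k+1$ is $M'$-regular for some $M'$ depending only on $M$.*

*Proof.* The condition $E_{k+1}=0$ gives $y_ky_{k+1}<0$ and $\xi_k\xi_{k+1}=\cos^2\varphi_k=1-h^2K_k$. This proves the first formula in (17). By (4), $m_{k+1}=t_{k+1}s_{k+1}=t_{k+1}\rho_{k+1}/t_k$, which proves (20).

The angle between $g_k$ and $g_{k+1}$ is $O(h)$, and $t_k=1+O(h^2)$. Hence $\rho_{k+1}=t_ks_{k+1}$ implies that $\|g_{k+1}\|/\|g_k\|$ and $\|v_{k+1}\|/\|v_k\|$ are $1+O(h^2)$. Since $B+\tau I=WI+O(h)$, we get

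$$\kappa\|v_{k+1}-v_k\|^2/\rho_k=K_k+O(h),\qquad \kappa(y_{k+1}-y_k)^2/\rho_k=WS+O(h).$$

On the other hand,

$$\|g_{k+1}-g_k\|^2=(\rho_k-m_{k+1})+\tau(\alpha_k+\alpha_{k+1})s_{k+1},$$

and $a_k+a_{k+1}=S+O(h^2)$ by (16). Comparing the two expressions proves the second formula in (17).

By (2),

$$\Gamma_{k+1}=(1+\tau h^2a_k)\,a_{k+1}\frac{V_{k+1}}{\rho_{k+1}}-\tau a_k .$$

Substitute (16) and $\xi_k^{-1}=\xi_{k+1}(1+h^2K_k)+O(h^4)$. This gives (18) with

$$R(\sigma)=(\tau-2W\cosh\sigma)S(\sigma)+2\tau(\cosh\sigma+\cosh2\sigma).$$

Next, $\|d_{k+1}\|^2=(\rho_k-m_{k+1})-(m_{k+1}-\|r_{k+1}\|^2)$, so (5) gives

$$\beta_{k+1}=\frac{\Gamma_{k+1}}{1/P_k-\Gamma_{k+1}}=\frac S{K_k}+O(h). \tag{21}$$

The update formula then yields

$$v_{k+2}-v_{k+1}=\beta_{k+1}(v_{k+1}-v_k)+O(h^2\|v_{k+1}\|). \tag{22}$$

Hence $\varphi_{k+1}$ is acute and $K_{k+1}=\beta_{k+1}^2K_k+O(h)$. The two equalities required for the regularity of $k+1$ follow from (3). □

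To leading order, two steps return $(\sigma_k,K_k)$ to its starting value. The next lemma computes the drift near $(\sigma,K)=(0,4)$, where $P=1/8$.

**Lemma 4.2.** *Put $w_k=(\sigma_k,\ 8\mu_kP_k-1)^\top$. If $k$ is $M$-regular, then*

$$w_{k+2}=w_k+h^2\big(Jw_k+O(\|w_k\|^2+h)\big),\qquad J=\begin{pmatrix}0&-16\\4W&4\tau\end{pmatrix}.$$

*Proof.* Lemma 4.1 applies to $k$, $k+1$ and $k+2$. Let $i\in\{k+1,k+2\}$. By (16) and (17),

$$\sigma_{i+1}-\sigma_{i-1}=h^2(K_{i-1}-K_i)+O(h^4),\qquad a_{i+1}-a_{i-1}=-h^2\xi_i(K_{i-1}-K_i)+O(h^3). \tag{23}$$

By (5) and (21),

$$\frac{h^2m_i}{m_i-\rho_{i+1}}=\frac{P_{i-1}}{\beta_i}=\frac1{\Gamma_i}-P_{i-1}.$$

By (4) and (20), $m_i/\rho_{i+1}=(1+h^2/P_i)\,t_{i+1}/t_{i-1}$. Substituting and expanding with (23), we obtain

$$P_i+P_{i-1}=\frac1{\Gamma_i}-h^2+\tau P_i^2(a_{i+1}-a_{i-1})+O(h^4). \tag{24}$$

Write $\xi,S,K,P$ for the values at $k$, and $K',P'$ for those at $k+1$. By Lemma 4.1, $K_{k+2}=K+O(h)$ and $P_{k+2}=P+O(h)$. Subtracting the two instances of (24) gives

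$$P_{k+2}-P_k=\frac1{\Gamma_{k+2}}-\frac1{\Gamma_{k+1}}+\tau h^2(K-K')(\xi P^2+\xi^{-1}P'^2)+O(h^3). \tag{25}$$

Since $S$ and $R$ are even, (17) and (18) give

$$\Gamma_{k+2}-\Gamma_{k+1}=S\,(\mu_{k+2}-\mu_{k+1})+h^2\big[K'(\xi^{-1}-\xi)+\tau(K\xi^{-1}-K'\xi)\big]+O(h^3). \tag{26}$$

Near the unit sphere, the first and second derivatives of the Rayleigh quotient of $B$ are $O(h)$. Expanding it at $v_{k+1}$ and using (22), we see that $\mu_{k+1}-\mu_k=O(h^2)$ and

$$\mu_{k+2}-\mu_{k+1}=\beta_{k+1}(\mu_{k+1}-\mu_k)+O(h^3).$$

As $\beta_{k+1}/(1+\beta_{k+1})=SP+O(h)$, it follows that

$$\mu_{k+2}-\mu_{k+1}=SP(\mu_{k+2}-\mu_k)+O(h^3).$$

Both $\Gamma_{k+1}$ and $\Gamma_{k+2}$ equal $S+O(h)$. So the first term of (26) contributes $-P(\mu_{k+2}-\mu_k)+O(h^3)$ to (25), and this cancels in the increment of $\mu_kP_k$. Thus

$$\frac{\mu_{k+2}P_{k+2}-\mu_kP_k}{h^2}=\tau(K-K')(\xi P^2+\xi^{-1}P'^2)-\frac{K'(\xi^{-1}-\xi)+\tau(K\xi^{-1}-K'\xi)}{S^2}+O(h). \tag{27}$$

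Write $w_k=(\sigma,\zeta)^\top$. Up to errors $O(\|w_k\|^2+h)$, we have

$$S=4,\qquad \xi=1+\sigma,\qquad K=4-8\zeta,\qquad K'=4+8\zeta.$$

Also $P$ and $P'$ are $1/8+O(\|w_k\|+h)$. Hence $K-K'=-16\zeta$ to first order, and (23) gives the first row of $J$. To the same order, the right side of (27) is

$$-\frac{\tau\zeta}2+\frac{8\sigma+\tau(8\sigma+16\zeta)}{16}=\frac{W\sigma+\tau\zeta}2 .$$

Multiplying by $8$ gives the second row. □

The matrix $J$ has positive trace and determinant, so its eigenvalues have positive real parts. There is therefore an inner product with $\langle w,Jw\rangle_*\ge c|w|_*^2$ for some $c>0$. By Lemmas 4.1 and 4.2, there are $\eta,c_1,C_0>0$ such that, for all small $h$, the following holds.

**(R)** If $k$ is $5$-regular and $|w_k|_*\le\eta$, then $k+2$ is $5$-regular and $w_{k+2}-w_k=O(h^2)$. If in addition $|w_k|_*\ge C_0h$, then $|w_{k+2}|_*\ge(1+c_1h^2)|w_k|_*$.

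### 4.2. Entering the slow regime

Let $\pi=(p,\sigma,\gamma)$ range over a small closed ball $\mathcal B$ centered at $\pi^*=(\tau/W,\,0,\,2W/\tau)$. Let $e_1,\dots,e_4$ be the coordinate vectors of $\mathbb R^4$, and define

$$D_0=\begin{pmatrix}0&1&0&0\\1&0&\sqrt{hp}&0\\0&\sqrt{hp}&1&\gamma\\0&0&\gamma&0\end{pmatrix},\qquad D=D_0-\lambda_{\min}(D_0)I,$$

$$g_0=(e_1,y_0),\qquad y_0=\gamma\sqrt{Wp}\;e^{\sigma/2}h^{21/2}.$$

Compute $g_1$ and $g_2$ by Algorithm 1. Then *set* $g_3=r_2$, and continue with Algorithm 1. This sequence has $E_3=0$ and, by (2), $\rho_3=t_2s_3$. By (5), it is a true sequence of Algorithm 1 exactly when

$$\psi(\pi):=h^{-5}\big(m_2-\|r_2\|^2\big)=0 .$$

**Lemma 4.3.** *For $\mathcal B$ and $h$ small, the index $3$ is $5$-regular. Uniformly on $\mathcal B$,*

$$\psi=p-\tau/W+O(h^{1/2}),\qquad \sigma_3=\sigma+O(h^{1/2}),\qquad K_3=(\tau\gamma/W)^2+O(h^{1/2}),$$

*and $\|g_3\|=\gamma\sqrt p\,h^{7/2}(1+O(h^{1/2}))$.*

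*Proof.* Write $B=\lambda I+hD_0$ with $\lambda=1+O(h)$. If $\kappa|y_k|=O(h^2\|v_k\|)$, then

$$\alpha_k^{-1}=\lambda+h\,\frac{v_k^\top D_0v_k}{\|v_k\|^2}+O(h^2), \tag{28}$$

and the same formula holds for the minimal gradient step-size. The computations below give $y_k=(-\kappa)^ky_0(1+O(h))$ for $k\le3$. They also show that $\|v_0\|,\|v_1\|,\|v_2\|$ have orders $1,h,h^{5/2}$. So (28) applies successively for $k=0,1,2$.

The first iteration is a minimal gradient step, and it gives $v_1=-he_2+O(h^2)$. Thus $\alpha_1^{-1}=\lambda+O(h^2)$ and

$$r_1=\big(h^2e_1+\sqrt p\,h^{5/2}e_3,\ 0\big)+O(h^3).$$

By (5), $\beta_1=h^2+O(h^3)$. Using $g_2=\omega_1r_1-\beta_1g_0$ and (3), we get

$$v_2=\sqrt p\,h^{5/2}e_3+O(h^3),\qquad E_2=-\beta_1\tau\rho_1=-\tau h^4+O(h^5).$$

Now (28) gives $\alpha_2^{-1}=\lambda+h+O(h^{3/2})$. Consequently $\alpha_1-\alpha_2=h+O(h^{3/2})$ and

$$v_3=\alpha_2(\alpha_2^{-1}I-B)v_2=-\gamma\sqrt p\,h^{7/2}e_4+O(h^4).$$

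Since $t_1$ and $t_2$ are $W+O(h)$, formula (4) gives

$$m_2=h^5(p-\tau/W)+O(h^{11/2}),$$

while $\|r_2\|^2=O(h^7)$. This proves the claim for $\psi$. The claims for $\sigma_3$ and $\|g_3\|$ follow from the formulas for $v_3$ and $y_3$.

As $\sigma_3$ is bounded, (16) gives $\alpha_3=O(h^2)$ and $V_3=O(\rho_3)$. Therefore

$$\|r_3\|^2=\rho_3(1+O(h^2)),\qquad m_3=\frac{t_3\rho_3}{t_2}=\rho_3\Big(\frac1W+O(h)\Big),\qquad \|d_3\|^2=\rho_2(1+O(h^2)).$$

By (5), $\beta_3=-(\tau/W)\gamma^2h^2(1+O(h^{1/2}))$. Hence

$$v_4=v_3-\beta_3v_2+O(h^2\|v_3\|)=\|v_3\|\Big(\frac{v_3}{\|v_3\|}+\frac{\tau\gamma}W\,h\,e_3+O(h^{3/2})\Big).$$

Since $v_3/\|v_3\|=-e_4+O(h^{1/2})$, the angle $\varphi_3$ is acute and $K_3$ has the stated value, which is close to $4$. Finally, (3) gives $E_4=0$ and $\rho_4=t_3s_4$. □

The last step is a shooting argument of the standard kind for repelling sets. It uses the homotopy, excision and existence properties of the Brouwer degree [13, Chapter 1].

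**Theorem 4.4.** *For each $\tau\in(0,1]$ there are $c,C,\kappa_1>0$ with the following property. For every $\kappa\ge\kappa_1$ there are a symmetric $5\times5$ matrix $A$, with extreme eigenvalues $1$ and $\kappa$, and a starting point such that Algorithm 1 with $\nu=\tau$ and $b=0$ satisfies*

$$\|g_3\|\ge c\,\kappa^{-7/4}\|g_0\|,\qquad \left|\frac{\|g_{k+1}\|}{\|g_k\|}-\Big(1-\frac4\kappa\Big)\right|\le\frac C{\kappa^{3/2}}\quad\text{for all }k\ge3 .$$

*Proof.* Put $F_j=(\psi,w_{3+2j})$, regarded as a function of $\pi$. By Lemma 4.3 and (17), as $h\to0$ the map $F_0$ converges uniformly on $\mathcal B$ to

$$F(\pi)=\Big(p-\frac\tau W,\ \ \sigma,\ \ \frac8{(\tau\gamma/W)^2+S(\sigma)}-1\Big).$$

This map vanishes at $\pi^*$ and has a nonsingular Jacobian there. Fix $\mathcal B$ small enough, and let $\Omega_0$ be its interior. Then there is $c_0\in(0,\eta)$ such that, for all small $h$:

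- $|w_3|_*<\eta$ on $\mathcal B$;
- $\max\{|\psi|,|w_3|_*\}\ge c_0$ on $\partial\mathcal B$;
- $\deg(F_0,\Omega_0,0)=\pm1$.

We take $h$ so small that $C_0h\le c_0$. Define inductively

$$\Omega_{j+1}=\{\pi\in\Omega_j:\ |w_{5+2j}|_*<\eta\}.$$

By (R), the maps $F_j$ and $F_{j+1}$ are defined and continuous on $\overline\Omega_j$, and each $\Omega_j$ is open.

Let $\pi\in\partial\Omega_j$. Either $\pi\in\partial\mathcal B$, or $|w_{3+2i}|_*=\eta$ for some $i\le j$. In both cases (R) shows that $\psi\ne0$ or $|w_{3+2j}|_*\ge c_0$. Since $w_{5+2j}-w_{3+2j}=O(h^2)$ uniformly in $j$, the segment from $F_j$ to $F_{j+1}$ has no zero on $\partial\Omega_j$. Moreover, every zero of $F_{j+1}$ in $\Omega_j$ belongs to $\Omega_{j+1}$. Homotopy and excision give

$$\deg(F_{j+1},\Omega_{j+1},0)=\deg(F_j,\Omega_j,0)=\pm1\qquad\text{for all }j.$$

Thus the compact sets $\overline\Omega_j\cap\{\psi=0\}$ are nonempty and nested. Choose $\pi$ in their intersection, and take $x_0=A^{-1}g_0$. The corresponding sequence is a true sequence of Algorithm 1, and $|w_k|_*\le\eta$ for all odd $k\ge3$. In fact $|w_k|_*\le C_0h$ for these $k$, since otherwise (R) would force geometric growth beyond $\eta$.

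By Lemma 4.1, $\sigma_k=O(h)$ and $1/P_k=8+O(h)$ for all $k\ge3$. Then (16) gives $a_{k+1}-a_k=O(h)$, and (20) yields

$$\rho_k/\rho_{k+1}=1+8h^2+O(h^3).$$

Together with the estimate of $\|g_3\|$ in Lemma 4.3, this completes the proof. □

## 5. The worst-case rate

We return to the original scaling. Fix $\theta\in(0,1)$, and consider all problems (1), in all dimensions and with all starting points, for which $\lambda_1/\lambda_n=\kappa$ and $\nu/\lambda_n=\tau$. Over this class, let $q(\tau,\kappa)$ be the supremum of $\limsup_k\|g_k\|^{1/k}$, taken as zero for terminating runs. Let $\mathcal N(\epsilon)$ be the supremum of the number of iterations needed to reach $\|g_k\|\le\epsilon\|g_0\|$.

**Theorem 5.1.** *Fix $\tau\in(0,1]$. As $\kappa\to\infty$,*

$$q(\tau,\kappa)=1-\frac4\kappa+O(\kappa^{-3/2}),$$

*and, uniformly in $\epsilon\in(0,1)$,*

$$\mathcal N(\epsilon)=\frac\kappa4\Big[\big(1+O(\kappa^{-1/2})\big)\log\frac1\epsilon+O(\log\kappa)\Big].$$

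*The implied constants depend only on $\tau$. In particular, $\mathcal N(\epsilon)=\Theta(\kappa\log(1/\epsilon))$ for large $\kappa$ and $\epsilon\le\kappa^{-2}$. All these statements remain true if the dimension is restricted to five.*

*Proof.* The upper bounds follow from Theorem 3.5. For the lower bounds, multiply the matrix of Theorem 4.4 by $\nu/\tau$. For the resulting problem,

$$\|g_k\|\ge c\,\kappa^{-7/4}\Big(1-\frac4\kappa-\frac C{\kappa^{3/2}}\Big)^k\|g_0\|\qquad\text{for all }k.$$

Taking logarithms gives

$$\mathcal N(\epsilon)\ge\frac\kappa4\big(1+O(\kappa^{-1/2})\big)\Big(\log\frac1\epsilon-\frac74\log\kappa-O(1)\Big).$$

If $\epsilon\le\kappa^{-2}$ and $\kappa$ is large, the last factor is at least $\frac1{10}\log(1/\epsilon)$. □

**Remark 1.** For a fixed matrix, $\|x_k-x^*\|$ and $(f(x_k)-f(x^*))^{1/2}$ are comparable to $\|g_k\|$, where $x^*$ is the minimizer. They therefore have the same asymptotic factor.

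**Remark 2.** The leading term $4/\kappa$ does not depend on $\tau$, whereas for $\theta=1$ the method terminates finitely [6]. The proof of Lemma 4.3 shows where the difference arises. After the long step $\alpha_2$, the mismatch between the two merit functions makes $\beta_3$ negative and proportional to $\tau$, and this starts the rotation. The width of the cluster of small eigenvalues is of order $h/\tau$, so the threshold $\kappa_1$ in Theorem 4.4 depends on $\tau$.

## 6. Conclusions

We have determined, to leading order in $1/\kappa$, the worst-case convergence factor of the hybrid gradient method for every fixed $\tau\in(0,1]$. The method is much faster than the bound in [1] indicates, and its worst-case asymptotic rate is twice that of steepest descent. It does not share the $\sqrt\kappa$ complexity of CG and DWGM. That guarantee is recovered by using the same merit function in both line searches, as in [5, 7].

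Our example is specially tuned, and its lower bound is informative only for tolerances below the order $\kappa^{-7/4}$. It therefore does not conflict with the experiments in [1]. Whether HGM is accelerated at coarser tolerances, or on random problems, remains open.
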